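# A Short Proof of the Uniform-in-Bandwidth Functional Limit Law for Multivariate Empirical Processes

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of Deheuvels' functional limit law in probability for the increments of a multivariate empirical process over small boxes. The density is assumed continuous and positive near a compact box, and the law holds uniformly over bandwidths in $[a_n,b_n]$ whenever $b_n\to0$ and $na_n/\log n\to\infty$. The proof rests on the Laplace transform of a Poisson process, Doob's inequality, and the scale invariance of the Strassen set. We also recover the corresponding laws for kernel density and regression estimators, for bounded responses and compactly supported kernels of bounded variation.

**Keywords** Functional limit laws · Empirical processes · Poisson processes · Kernel estimators

**AMS Subject Classification** Primary 60F17; Secondary 60F10, 62G07

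## 1 Introduction and Motivation

The purpose of this note is to simplify the proof of the main theorem of Deheuvels [4], restated below as Theorem 2.1. We begin with the statistical problem behind it.

Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be independent and identically distributed in $\mathbb R^d\times\mathbb R$, and let $X$ have a density $f$. Fix a compact box $I=\prod_{j=1}^d[u_j,v_j]$ with nonempty interior, and sequences $0<a_n\le b_n$. Our standing assumptions are as follows.

- (F) $f$ is continuous on a neighbourhood of $I$ and positive on $I$.
- (H) $b_n\to0$ and $na_n/\log n\to\infty$.

Put $\mathcal H_n=[a_n,b_n]$ and $\log_+x=\log(x\vee e)$. Let $\mathcal K$ be a family of kernels on $\mathbb R^d$ such that, for fixed $A,B<\infty$ and every $K\in\mathcal K$:

- (K.1) $K(t)=0$ for $|t|\ge A$;
- (K.2) the Hardy–Krause variation of $K$ is at most $B$;
- (K.3) $K$ is right-continuous;
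- (K.4) $\int K=1$.

For a Borel function $\psi$, a bandwidth $h>0$ and $K\in\mathcal K$, set

$$
f_{\psi,n}(x)=\frac1{nh}\sum_{i=1}^n\psi(Y_i)\,K\Big(\frac{X_i-x}{h^{1/d}}\Big).
$$

The choice $\psi\equiv1$ gives the density estimator $f_n$. The ratio $m_n=f_{\psi,n}/f_n$, defined arbitrarily where $f_n\le0$, estimates $m(x)=\mathbb E(\psi(Y)\mid X=x)$. We centre it at $\widehat m=\mathbb Ef_{\psi,n}/\mathbb Ef_n$, and write $\sigma^2(x)=\operatorname{Var}(\psi(Y)\mid X=x)$. The dependence on $h$ and $K$ is left out of the notation.

**Theorem 1.1** *Assume (F), (H) and (K.1)–(K.4). Then, for either sign,*

$$
\sup_{K\in\mathcal K}\sup_{h\in\mathcal H_n}\bigg|\sqrt{\frac{nh}{2\log_+(1/h)}}\,\sup_{x\in I}\pm\{f_n(x)-\mathbb Ef_n(x)\}-\|K\|_2\max_I\sqrt f\,\bigg|=o_{\mathbb P}(1).\tag{1.1}
$$

*If, in addition, $\psi(Y)$ is bounded and $m,\sigma^2$ are continuous near $I$, then*

$$
\sup_{K\in\mathcal K}\sup_{h\in\mathcal H_n}\bigg|\sqrt{\frac{nh}{2\log_+(1/h)}}\,\sup_{x\in I}\pm\{m_n(x)-\widehat m(x)\}-\|K\|_2\max_I\frac{\sigma}{\sqrt f}\,\bigg|=o_{\mathbb P}(1).\tag{1.2}
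$$

**Remark 1.1**

1°) Theorems 1.1 and 2.1 are Theorems 12.1.1 and 12.2.1 of [4]. There, $(X,Y)$ has a continuous density with bounded support and $\psi$ has bounded variation, which implies the extra conditions for (1.2).

2°) For one bandwidth sequence, the functional law is due to Deheuvels and Mason [5] when $d=1$, and to Mason [8] in general. Varron [11] made Mason's law uniform in the bandwidth. These are almost sure results, and [8, 11] cover general classes of functions, but they need further conditions such as $\log(1/b_n)/\log\log n\to\infty$. Under (H) alone, the law in probability was obtained for uniform samples on $(0,1)$ by Deheuvels and Ouadah [6], and then in full in [4].

3°) The proof in [4] combines a copula transformation, Stute's oscillation inequality [10], and multinomial bounds drawn from [6], which depend on strong approximation. The proofs in [8, 11] use Talagrand's inequality, entropy bounds, Zaitsev's Gaussian approximation and Arcones' large deviation theorems. None of these tools is needed here.

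4°) Two observations account for the saving. First, passing to a subcube and rescaling maps the Strassen set *onto* itself. The law for dyadic cubes therefore implies the law for all locations and bandwidths, with no fine grids and no estimate of the oscillation between grid points. Second, on a single cube, both probability bounds that we need follow from one Laplace transform and Doob's inequality.

5°) The individual devices are classical. Poissonization and the use of disjoint cubes for the inner bound follow [5, 8]; for comparisons like Lemma 3.1, see also [7, Lemma 2.1]. Summation over a geometric sequence of bandwidths is used in [11, 6]. Lemma 3.2 is Cairoli's inequality [2], and exponential tilting is Cramér's [3]. Finite-dimensional approximation and rescaling of the limit set go back to Strassen [9]. Our contribution is the way they are combined.

Section 2 states the functional law and derives Theorem 1.1. The proof of the functional law occupies Sects. 3.1–3.5, which use nothing from Sects. 2.2–2.4.

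## 2 Functional Limit Laws

### 2.1 Main Result

Inequalities between vectors are read coordinatewise, and $(u,v]=\prod_j(u_j,v_j]$. Let $C=(\mathbf 0,\mathbf 1]=(0,1]^d$. We write $\|\cdot\|$ for the sup-norm on $[0,1]^d$, and $\Delta$ for the associated Hausdorff distance between sets of functions. The Strassen set is

$$
\mathbb S_d=\{g_\phi:\ \phi\in L^2(C),\ \|\phi\|_2\le1\},\qquad g_\phi(u)=\int_{(\mathbf 0,u]}\phi(t)\,dt .
$$

By the Cauchy–Schwarz inequality,

$$
\|g_\phi\|\le\|\phi\|_2,\qquad |g_\phi(u)-g_\phi(v)|\le\|\phi\|_2\Big(\sum_j|u_j-v_j|\Big)^{1/2}.\tag{2.1}
$$

In particular $\mathbb S_d$ is totally bounded, by the Arzelà–Ascoli theorem.

For $s>0$, $f(x)>0$ and a bounded Borel function $\phi$ vanishing outside $C$, put

$$
\xi_{x,s}(\phi)=\frac{\sum_{i=1}^n\phi\big((X_i-x)/s\big)-n\,\mathbb E\phi\big((X-x)/s\big)}{\sqrt{2ns^df(x)\log_+(1/s^d)}} .\tag{2.2}
$$

We regard $\xi_{x,s}$ also as a signed measure on $C$, and as the function $\xi_{x,s}(u)=\xi_{x,s}((\mathbf 0,u])$ on $[0,1]^d$. Thus $\xi_{x,s}(u)$ is the normalized increment of the empirical process over the box $(x,x+su]$. Let

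$$
\mathcal F_{n;a}=\{\xi_{x,a^{1/d}}(\cdot):x\in I\}.
$$

**Theorem 2.1** *Under (F) and (H),*

$$
\sup_{a\in\mathcal H_n}\Delta(\mathcal F_{n;a},\mathbb S_d)=o_{\mathbb P}(1).
$$

*More precisely, for each $\delta>0$ there is an $\eta>0$ such that the left-hand side is at most $\delta$ outside an event of probability $O(b_n^\eta)$.*

**Remark 2.1** Formula (12.19) of [4] displays the increment as the difference of the values of the empirical process at $x+a^{1/d}u$ and at $x$. For $d=1$ this agrees with (2.2). For $d\ge2$ it has to be read as the increment over the box, as in formula (12.70) of [4] and in [11]. Indeed, for $x$ interior to $I$ and $u=\mathbf 1$, the two-point difference is asymptotically normal with variance of order $a^{1/d}\gg a\log(1/a)$, so no such law can hold for it. In the same way, the absolutely continuous functions of [4] are understood to be the functions $g_\phi$.

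### 2.2 A Limit Law for Weighted Processes

For regression we need weights. Let $(X_i,W_i)$ be independent copies of $(X,W)$, and put $v(x)=f(x)\,\mathbb E(W^2\mid X=x)$. Define $\xi^W_{x,s}$ by inserting the factors $W_i$ and $W$ in the numerator of (2.2), and replacing $f(x)$ by $v(x)$ in the denominator.

**Proposition 2.1** *Assume (H). Let $W$ be bounded, and let $v$ be continuous near $I$ and positive on $I$. Then the conclusion of Theorem 2.1 holds for $\xi^W$.*

The proof is that of Theorem 2.1, with the changes given in Sect. 3.6.

### 2.3 Properties of Kernels

The following fact is a special case of Theorem 3(a) of Aistleitner and Dick [1]. It is needed only for Theorem 1.1.

**Fact 2.1** *Let $k$ be right-continuous on $[0,1]^d$, vanish on the boundary, and have Hardy–Krause variation at most $B$. Then $k(u)=\mu((\mathbf 0,u])$ for a signed measure $\mu$ on $C$ with $|\mu|(C)\le B$.*

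In particular, $|K|\le B$ for all $K\in\mathcal K$. Put

$$
T^W(x)=\frac1{\sqrt{2nh\log_+(1/h)}}\sum_{i=1}^n\Big\{W_iK\Big(\frac{X_i-x}{h^{1/d}}\Big)-\mathbb E\Big[WK\Big(\frac{X-x}{h^{1/d}}\Big)\Big]\Big\}.
$$

**Lemma 2.1** *Assume (K.1)–(K.3) and the hypotheses of Proposition 2.1. Let $\gamma\ge0$ be continuous on $I$. Then, uniformly in $K\in\mathcal K$ and $h\in\mathcal H_n$,*

$$
\sup_{x\in I}\pm\gamma(x)T^W(x)=\|K\|_2\max_I\gamma\sqrt v+o_{\mathbb P}(1).
$$

*Proof* Set $k(u)=K(2Au-A\mathbf 1)$, $x'=x-Ah^{1/d}\mathbf 1$ and $\xi=\xi^W_{x',\,2Ah^{1/d}}$. Uniformly in $x,h,K$,

$$
T^W(x)/\sqrt{v(x)}=(1+o(1))(2A)^{d/2}\,\xi(k).
$$

By Fact 2.1 and Fubini's theorem,

$$
\xi(k)-\int_Ck\phi=\int_C\Big\{\xi([t,\mathbf 1])-\int_{[t,\mathbf 1]}\phi\Big\}\,\mu(dt).
$$

The box $[t,\mathbf 1]$ is a decreasing limit of boxes $(t',\mathbf 1]$, and the mass of each of these is an alternating sum over $2^d$ vertices. Hence $|\xi(k)-\int k\phi|\le2^dB\|\xi-g_\phi\|$. Moreover, the supremum of $\pm\int k\phi$ over $\|\phi\|_2\le1$ is $\|k\|_2=(2A)^{-d/2}\|K\|_2$.

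Let $I'\subseteq I$ be a compact box with nonempty interior. As $x$ runs over $I'$, the point $x'$ runs over a translate of $I'$. For large $n$, this translate contains one fixed box and is contained in another, and Proposition 2.1 applies to both, with bandwidths $(2A)^dh$. Therefore

$$
\sup_{x\in I'}\pm T^W(x)/\sqrt{v(x)}=\|K\|_2+o_{\mathbb P}(1)
$$

uniformly in $K$ and $h$. The choice $I'=I$ gives the upper bound in the lemma. An arbitrarily small $I'$ containing a maximum point of $\gamma\sqrt v$ gives the lower bound. ∎

### 2.4 Proof of Theorem 1.1

Lemma 2.1 with $W=\gamma=1$ is (1.1).

We turn to (1.2). All limits are uniform in $x\in I$, $h\in\mathcal H_n$ and $K\in\mathcal K$. Continuity, (K.1), (K.4) and $|K|\le B$ give $\mathbb Ef_n\to f$ and $\widehat m\to m$. By (1.1) and (H), $T^1=O_{\mathbb P}(1)$ and $f_n\to f$ in probability. Where $f_n>0$, we have, for every constant $c$,

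$$
\sqrt{\frac{nh}{2\log_+(1/h)}}\,(m_n-\widehat m)=\frac{T^{\psi(Y)-c}+(c-\widehat m)\,T^1}{f_n}.\tag{2.3}
$$

Given $\delta>0$, divide $I$ into finitely many compact boxes $I_j$ on which $m$ oscillates by at most $\delta$. On $I_j$ take $c=\delta+\max_{I_j}m$ and $W=\psi(Y)-c$. Then $\delta\le c-m\le2\delta$ there, so that $v=f\{\sigma^2+(c-m)^2\}$ is positive on $I_j$. Apply Lemma 2.1 on $I_j$ with $\gamma=1/f$. It shows that the supremum over $I_j$ of $\pm$(2.3) differs from $\|K\|_2\max_{I_j}\sigma/\sqrt f$ by at most $c'\delta+o_{\mathbb P}(1)$, where $c'$ does not depend on $\delta$. Take the maximum over $j$ and let $\delta\to0$. ∎

## 3 Proof of Theorem 2.1

### 3.1 Reduction to a Poisson Process

Choose a compact box $D$ whose interior contains $I$, such that $f$ is continuous and positive on a neighbourhood of $D$. Then $p_0:=\mathbb P(X\notin D)>0$. Let $\Pi$ be a Poisson process on $\mathbb R^d$ with intensity $nf$.

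**Lemma 3.1** *There is a constant $c_0$ such that, for every $n$ and every measurable property $E$ of the points lying in $D$,*

$$
\mathbb P(\{X_1,\dots,X_n\}\text{ has }E)\le c_0\,\mathbb P(\Pi\text{ has }E).
$$

*Proof* The sample has the law of $\Pi$ conditioned on $\Pi(\mathbb R^d)=n$. The restrictions of $\Pi$ to $D$ and to $D^c$ are independent. So the left-hand side is at most

$$
\mathbb P(\Pi\text{ has }E)\,\frac{\max_j\mathbb P(\Pi(D^c)=j)}{\mathbb P(\Pi(\mathbb R^d)=n)}.
$$

By Stirling's formula, the ratio tends to $(2\pi np_0)^{-1/2}/(2\pi n)^{-1/2}=p_0^{-1/2}$. ∎

In Sects. 3.2–3.4, the sum in (2.2) runs over the points of $\Pi$. The centring and the norming are unchanged.

### 3.2 Basic Inequalities

Call $(y,s)$ a *window* if $y+s[0,1]^d\subseteq D$ and $a_n\le s^d\le4^db_n$. All limits below are taken as $n\to\infty$, for a fixed bounded $\phi$, and are **uniform over windows**. For a given window, write $\xi=\xi_{y,s}$ and

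$$
\ell=\log(1/s^d),\qquad\kappa=ns^df(y),\qquad\theta=\sqrt{2\ell/\kappa},\qquad q(t)=\frac{f(y+st)}{f(y)} .
$$

By (F) and (H),

$$
\ell\to\infty,\qquad\theta\to0,\qquad\sup_C|q-1|\to0 .
$$

For the second limit, note that $\ell\le\log(1/a_n)\le\log n$ for large $n$, while $\kappa\ge na_n\min_Df$.

The points of $\Pi$ in $y+sC$, rescaled to $C$, form a Poisson process $N$ with intensity $\kappa q$. For large $n$,

$$
\xi(\phi)=\frac\theta{2\ell}\Big(\int_C\phi\,dN-\kappa\int_C\phi q\Big).
$$

For bounded $\chi$, the Laplace functional of $N$ is $\mathbb E\exp\int\chi\,dN=\exp\big(\kappa\int(e^\chi-1)q\big)$. Since $\kappa\theta^2=2\ell$, it yields

$$
\log\mathbb E\,e^{2\ell\xi(\phi)}=\kappa\int_C(e^{\theta\phi}-1-\theta\phi)\,q=\ell\big(\|\phi\|_2^2+o(1)\big).\tag{3.1}
$$

**Lemma 3.2** *Let $N$ be a Poisson process on $C$ with finite intensity measure $\nu$. Let $\chi$ be bounded, and put $\zeta(u)=\int_{(\mathbf 0,u]}\chi\,d(N-\nu)$. For $\Phi(z)=|z|$ or $\Phi(z)=e^z$,*

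$$
\mathbb E\sup_u\Phi(\zeta(u))^2\le4^d\,\mathbb E\,\Phi(\zeta(\mathbf 1))^2 .
$$

*Proof* By right-continuity and monotone convergence, we may confine the coordinates of $u$ to a finite set containing $1$. For $0\le j\le d$, let $U_j$ be the maximum of $\Phi(\zeta(u_1,\dots,u_j,1,\dots,1))$ over $u_1,\dots,u_j$.

Fix $j\ge1$, and consider the filtration generated by the points of $N$ whose $j$th coordinate is at most $t$. In this filtration, each process $t\mapsto\zeta(u_1,\dots,u_{j-1},t,1,\dots,1)$ is a martingale. Applying $\Phi$ and maximizing over $u_1,\dots,u_{j-1}$ produces a nonnegative submartingale. Its terminal value is $U_{j-1}$ and its maximum is $U_j$. Doob's inequality gives $\mathbb EU_j^2\le4\,\mathbb EU_{j-1}^2$, and we iterate. ∎

Let $\phi$ be bounded with $\|\phi\|_2=1$, and let $r>0$. Apply Lemma 3.2 with $\Phi(z)=e^z$ to $\zeta(u)=r\ell\,\xi(\phi1_{(\mathbf 0,u]})$. By Markov's inequality and (3.1),

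$$
\mathbb P\Big(\sup_u\xi(\phi1_{(\mathbf 0,u]})>r\Big)\le4^de^{-2r^2\ell}\,\mathbb E\,e^{2\ell\xi(r\phi)}=e^{-\ell(r^2+o(1))}.\tag{3.2}
$$

### 3.3 Outer Bounds

**Proposition 3.1** *Let $0<\varepsilon<1$. For all large $n$ and every window,*

$$
\mathbb P\big(\operatorname{dist}(\xi,\mathbb S_d)>2\varepsilon\big)\le s^{d(1+\varepsilon/2)}.
$$

*Proof* Put $r=\sqrt{1+\varepsilon}$ and fix an integer $M\ge(4d/\varepsilon)^2$. Divide $C$ into $M^d$ half-open cubes of side $1/M$. Let $V\subset L^2(C)$ be the finite-dimensional space of functions that are constant on each of them. Choose a finite set $\mathcal N$ of unit vectors of $V$ such that

- every unit vector of $V$ has inner product at least $1/r$ with some member of $\mathcal N$;
- $\mathcal N$ contains $\pm\sqrt M\,1_\Sigma$ for each of the $dM$ slabs $\Sigma=\{t\in C:\ i/M<t_j\le(i+1)/M\}$.

By (3.2), for large $n$ and outside an event of probability at most $s^{d(1+\varepsilon/2)}$,

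$$
\xi(\phi1_{(\mathbf 0,u]})\le r\qquad\text{for all }\phi\in\mathcal N\text{ and }u\in[0,1]^d.\tag{3.3}
$$

Assume (3.3). Let $\chi\in V$ be the function whose integral over each small cube is the $\xi$-mass of that cube. Then $\int\chi\phi=\xi(\phi)$ for all $\phi\in V$. Taking $u=\mathbf 1$ in (3.3), we get $\|\chi\|_2\le r^2$.

Given $u$, round its coordinates down to multiples of $1/M$ to obtain $u'$. Then $\xi(u')=g_\chi(u')$. If the coordinates are rounded one at a time, each of the $d$ steps removes from the box a set which is empty or of the form $\Sigma\cap(\mathbf 0,w]$. By (3.3), such a set has $\xi$-mass at most $r/\sqrt M$ in absolute value. Together with (2.1), this gives

$$
|\xi(u)-g_\chi(u)|\le|\xi(u)-\xi(u')|+|g_\chi(u')-g_\chi(u)|\le\frac{dr}{\sqrt M}+r^2\sqrt{\frac dM}\le\varepsilon .
$$

Finally, $g_\chi/r^2\in\mathbb S_d$ and $\|g_\chi-g_\chi/r^2\|\le r^2-1=\varepsilon$. ∎

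### 3.4 Inner Bounds

**Proposition 3.2** *Let $\varepsilon>0$, and let $\phi$ be bounded with $\|\phi\|_2^2<\beta$. For all large $n$ and every window,*

$$
\mathbb P(\|\xi-g_\phi\|\le\varepsilon)\ge s^{d\beta}.
$$

*Proof* Let $\mathbb Q$ have density $L=e^{2\ell\xi(\phi)}/\mathbb E\,e^{2\ell\xi(\phi)}$ with respect to $\mathbb P$. For bounded $\chi$,

$$
\mathbb E\Big[L\exp\int\chi\,dN\Big]=\exp\Big(\kappa\int(e^\chi-1)\,e^{\theta\phi}q\Big).
$$

So under $\mathbb Q$ the process $N$ is Poisson with intensity $\kappa e^{\theta\phi}q$. Consequently, uniformly in $u$,

$$
\mathbb E_{\mathbb Q}\,\xi(u)=\int_{(\mathbf 0,u]}\frac{e^{\theta\phi}-1}\theta\,q\longrightarrow g_\phi(u).\tag{3.4}
$$

Lemma 3.2 with $\Phi(z)=|z|$ gives

$$
\mathbb E_{\mathbb Q}\|\xi-\mathbb E_{\mathbb Q}\xi\|^2\le\frac{4^d}{2\ell}\int_Ce^{\theta\phi}q\longrightarrow0.\tag{3.5}
$$

Hence the event $E=\{\|\xi-g_\phi\|\le\varepsilon\}$ satisfies $\mathbb Q(E)\to1$.

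Choose $p>1$ with $p\|\phi\|_2^2<\beta$. By (3.1) for $p\phi$ and for $\phi$, we have $\log\mathbb EL^p=\ell\{p(p-1)\|\phi\|_2^2+o(1)\}$. Hölder's inequality, $\mathbb Q(E)\le(\mathbb EL^p)^{1/p}\,\mathbb P(E)^{1-1/p}$, now gives

$$
\mathbb P(E)\ge\mathbb Q(E)^{p/(p-1)}\,(\mathbb EL^p)^{-1/(p-1)}=e^{-\ell(p\|\phi\|_2^2+o(1))}.
$$

For large $n$ this is at least $e^{-\beta\ell}=s^{d\beta}$. ∎

### 3.5 From Dyadic Cubes to All Cubes

Fix $0<\varepsilon<1$. The functions $g_\phi$ with $\phi$ bounded and $\|\phi\|_2<1$ are dense in the totally bounded set $\mathbb S_d$. So finitely many of them, $g_{\phi_1},\dots,g_{\phi_J}$, form an $\varepsilon$-net of $\mathbb S_d$. Choose $\beta$ with $\max_j\|\phi_j\|_2^2<\beta<1$.

*Step 1: dyadic cubes.* Let $E_n$ be the event that, for every $s\in2^{\mathbb Z}$ with $a_n\le s^d\le4^db_n$,

- (i) $\operatorname{dist}(\xi_{y,s},\mathbb S_d)\le2\varepsilon$ for every window $(y,s)$ with $y\in\frac s2\mathbb Z^d$;
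- (ii) for each $j\le J$, some $y\in I\cap s\mathbb Z^d$ satisfies $\|\xi_{y,s}-g_{\phi_j}\|\le\varepsilon$.

For large $n$, all the pairs $(y,s)$ in (ii) are windows, so $E_n$ depends only on the points in $D$. There are at most $c_1s^{-d}$ points $y$ in (i), and at least $c_2s^{-d}$ in (ii), for some constants $c_1,c_2>0$. The cubes $y+sC$ in (ii) are disjoint, so for $\Pi$ the corresponding $\xi_{y,s}$ are independent. By Propositions 3.1 and 3.2, the probability that (i) or (ii) fails for $\Pi$ at scale $s$ is at most

$$
c_1s^{d\varepsilon/2}+J\exp\big(-c_2s^{-d(1-\beta)}\big)=O(s^{d\varepsilon/2}).
$$

Sum this geometric series over $s$ and apply Lemma 3.1. For the original sample, we obtain

$$
\mathbb P(E_n^c)=O(b_n^{\varepsilon/2}).\tag{3.6}
$$

*Step 2: rescaling.* The rest of the argument is deterministic. Suppose that $E_n$ occurs, and let $a\in\mathcal H_n$. Choose $s\in2^{\mathbb Z}$ with $\lambda:=a^{1/d}/s\in(\frac14,\frac12]$. Then $a_n\le s^d\le4^db_n$. For $z\in[0,\frac12]^d$, define a linear map by

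$$
R_zg(u)=\lambda^{-d/2}\,g\big((z,z+\lambda u]\big),
$$

where $g$ of a box denotes the usual alternating sum of $g$ over its $2^d$ vertices. Then

$$
\|R_zg\|\le4^d\|g\|,\qquad R_z(\mathbb S_d)=\mathbb S_d .\tag{3.7}
$$

The inequality follows from $\lambda^{-d/2}\le2^d$. For the equality, observe that $R_zg_\phi=g_{\tilde\phi}$ with $\tilde\phi(t)=\lambda^{d/2}\phi(z+\lambda t)$. The map $\phi\mapsto\tilde\phi$ is a contraction of $L^2(C)$, and it sends the functions supported in $z+\lambda C$ isometrically onto $L^2(C)$.

If $(y,s)$ is a window and $x=y+sz$, definition (2.2) gives the exact identity

$$
\xi_{x,a^{1/d}}=\rho\,R_z\xi_{y,s},\qquad\rho^2=\frac{f(y)\log(1/s^d)}{f(x)\log(1/a)},
$$

and $\rho\to1$ uniformly. By (3.7), for all large $n$ and all $g\in\mathbb S_d$,

$$
\|\xi_{y,s}-g\|\le3\varepsilon\ \Longrightarrow\ \|\xi_{x,a^{1/d}}-R_zg\|\le3\rho\,4^d\varepsilon+|\rho-1|\le4^{d+1}\varepsilon .\tag{3.8}
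$$

Given $x\in I$, round it down to $y\in\frac s2\mathbb Z^d$. For large $n$, the pair $(y,s)$ is a window, and $x=y+sz$ with $z\in[0,\frac12]^d$. By (i), (3.7) and (3.8), $\xi_{x,a^{1/d}}$ lies within $4^{d+1}\varepsilon$ of $\mathbb S_d$.

Conversely, by (3.7), any element of $\mathbb S_d$ can be written $R_{\mathbf 0}g$ with $g\in\mathbb S_d$. By (ii), some $y\in I\cap s\mathbb Z^d$ has $\|\xi_{y,s}-g\|\le2\varepsilon$. By (3.8) with $x=y$, the function $\xi_{y,a^{1/d}}\in\mathcal F_{n;a}$ lies within $4^{d+1}\varepsilon$ of $R_{\mathbf 0}g$.

Thus, for all large $n$, we have $\sup_{a\in\mathcal H_n}\Delta(\mathcal F_{n;a},\mathbb S_d)\le4^{d+1}\varepsilon$ on $E_n$. In view of (3.6), Theorem 2.1 is proved. ∎

### 3.6 Proof of Proposition 2.1

Choose $D$ with $v$ in the role of $f$. Since $v>0$ forces $f>0$, we still have $\mathbb P(X\notin D)>0$. Let the intensity of $\Pi$ be $n$ times the law of $(X,W)$, and put $\kappa=ns^dv(y)$. Then $N$ is a Poisson process on $C\times\mathbb R$ with intensity $\kappa\,q(t,dw)\,dt$, where

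$$
q(t,dw)=\frac{f(y+st)}{v(y)}\,\mathbb P(W\in dw\mid X=y+st),\qquad\int w^2q(t,dw)=\frac{v(y+st)}{v(y)}\to1 .
$$

Now $\xi(\phi)$ is $\theta/(2\ell)$ times the compensated integral of $w\phi(t)$. Lemmas 3.1 and 3.2 hold for marked points, with the same proofs. The integrals in (3.1), (3.4) and (3.5) become, respectively,

$$
\kappa\iint(e^{\theta w\phi}-1-\theta w\phi)\,q(t,dw)\,dt,\qquad
\int_{(\mathbf 0,u]}\!\int w\,\frac{e^{\theta w\phi}-1}\theta\,q(t,dw)\,dt,\qquad
\iint w^2e^{\theta w\phi}\,q(t,dw)\,dt .
$$

Since $W$ is bounded, $\theta w\phi\to0$ uniformly. The three expressions therefore equal $\ell(\|\phi\|_2^2+o(1))$, $g_\phi(u)+o(1)$ and $1+o(1)$, as before. The remainder of Sects. 3.2–3.5 applies unchanged, with $v$ in place of $f$ in $\rho$. ∎
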